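# The Arithmetic of the Input Bias Governs How Fast Mutual Information Saturates at Almost Every Output Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed output probability $\beta$, canalizing functions maximize the mutual information between one input and the output. We ask how fast the maximal mutual information with $k$ independent inputs approaches the output entropy when further inputs remain unobserved. We answer this for almost every $\beta$. If each input equals $+1$ with an algebraic probability $p$, the deficit is $M(p)^{-k}$ up to polynomial factors, where $M(p)$ is an explicit product over the conjugates of $p$. For every transcendental $p$ the decay is superexponential, and for almost every $p$ the deficit is $\exp(-k^2/2+\Theta(k\ln k))$. For almost every product distribution it is $2^{-(1+o(1))2^k}$. With identically distributed inputs, nested canalizing functions attain the optimal exponent exactly when $p\in\{1/3,1/2,2/3\}$. For almost every product distribution and large $k$, no maximizer is canalizing in any of the $k$ inputs.

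## I. Introduction

In Boolean models of gene regulation, the mutual information between some inputs of a node and its output measures how far these inputs determine the node [1]. Canalizing and nested canalizing functions are prominent in such models [2], so it is of interest whether they are optimal for this measure.

Klotz, Kracht, Bossert and Schober [3] showed that, for a fixed output expectation, the mutual information with one input is maximized by a canalizing function. They treated uniform and product distributed inputs. For a set of inputs they suggested that the maximizers should be canalizing, in some sense, in all of them. Their journal version [4] gives such an extension for a joint notion of canalization, in which one assignment of the whole set fixes the output. Courtade [5] gave short proofs and clarified that randomized functions have to be admitted. These results describe the form of a maximizer. We ask about the value of the maximum: *how much uncertainty about an output of prescribed expectation must remain after $k$ inputs have been observed?*

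The question is tied to the approximation of a target probability with given coins. Bounds in terms of the largest atom are classical in random number generation [6], and give an exponentially small error. Wilhelm and Bruck [7] realized all fractions with denominator $2^k$ or $3^k$ by simple series-parallel circuits of $k$ random switches, which correspond to nested canalizing functions. Zhou, Loh and Bruck [8] obtained exponentially small errors for arbitrary switches. Qian, Riedel, Zhou and Bruck [9] showed that $k$ specially designed coins produce $2^{2^k}$ evenly spaced probabilities. For subset sums of independent random weights, exponentially small gaps are due to Lueker [10]. In our problem the $2^k$ weights depend on only $k$ parameters, or on one. We are not aware of earlier sharp rates for irrational coins or typical product distributions.

In this paper we determine the rate for every algebraic coin, for almost every coin, and for almost every product distribution. In each case the upper and lower bounds match for almost every output probability. For identically distributed inputs the upper bounds hold for every output probability. The rates also show that canalization in the individual variables is usually far from optimal.

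Several of our tools are classical. Rounding in the basis $z^j(1-z)^{m-j}$ goes back to Kantorovich (see [11]). Liouville's inequality and discriminant estimates are standard in Diophantine approximation [12]. Lemma 4 uses a quantitative form of a density argument of Cassels [13], and Lemma 5 adapts Kaufman's Fourier approach to projections [14].

Section II fixes the notation. Section III proves the results, first for identically distributed inputs and then for product distributions, and applies them to canalizing functions. Section IV discusses the findings. The technical lemmas are in the Appendix.

## II. Basic Definitions and Notation

### A. Boolean Functions with Unobserved Inputs

Let $\Omega=\{-1,+1\}$. The inputs $X_1,X_2,\dots$ are independent, with $p_i=\Pr[X_i=+1]\in(0,1)$. We write $\mathbf X_k=(X_1,\dots,X_k)$ and denote its distribution by $w$.

A Boolean function (BF) with $k$ observed inputs is a measurable function $f(\mathbf X_k,\xi)\in\Omega$. Here $\xi$ is uniform on $[0,1]$ and independent of $\mathbf X_k$. Its binary digits play the role of the unobserved inputs. Thus the probabilities
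$$\theta_{\mathbf x}=\Pr[f=+1\mid \mathbf X_k=\mathbf x]$$
can be chosen freely in $[0,1]$. We fix the *output probability* $\beta=\Pr[f=+1]\in(0,1)$. In the notation of [3], $\beta=(1+\hat f(\emptyset))/2$.

The output probabilities of the ordinary BFs of $\mathbf X_k$ form the set
$$\mathcal B_k=\{w(A):A\subseteq\Omega^k\},$$
and we put $D_k(\beta)=\operatorname{dist}(\beta,\mathcal B_k)$. Conditioning on the last input gives the sumset identity
$$\mathcal B_{k+1}=p_{k+1}\mathcal B_k+(1-p_{k+1})\mathcal B_k. \tag{1}$$
In particular $D_k$ is nonincreasing in $k$. Adding atoms one at a time shows that $D_k\le\max_{\mathbf x}w(\mathbf x)$.

"Almost every" refers to Lebesgue measure, and for sequences $(p_i)$ to its infinite product. The letter $C$ denotes positive constants that may change from line to line. The threshold in "for large $k$" may depend on $\beta$ and on the input distribution.

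### B. Canalizing Functions

**Definition 1** (cf. [2], [15]). A BF is *$c$-canalizing* if there are distinct indices $i_1,\dots,i_c\le k$ and values $a_l,b_l\in\Omega$ such that, for each $l\le c$,
$$f=b_l\quad\text{whenever } x_{i_l}=a_l \text{ and } x_{i_t}\ne a_t \text{ for all } t<l.$$

Every BF is $0$-canalizing. For $c=1$ the function is canalizing in an observed input. For $c=k$ we call it *nested canalizing*.

### C. Polynomials

A polynomial of degree at most $m$ has a unique expansion $P(z)=\sum_{j=0}^m c_jz^j(1-z)^{m-j}$. It lies in $\mathbb Z[z]$ exactly when all $c_j$ are integers. We set
$$\|P\|_m=\max_j |c_j|\Big/\binom mj .$$
Vandermonde's identity and the binomial theorem give
$$\|PQ\|_{m+l}\le\|P\|_m\|Q\|_l,\qquad |P(z)|\le\|P\|_m(|z|+|1-z|)^m. \tag{2}$$
Since $\|1\|_l=1$, the norm $\|P\|_m$ is nonincreasing in $m$.

If all $p_i$ equal $p$, then
$$\mathcal B_k=\Big\{\sum_j c_jp^j(1-p)^{k-j}: c_j\in\mathbb Z,\ 0\le c_j\le\tbinom kj\Big\}. \tag{3}$$
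Stirling's formula gives
$$\ln\prod_{j=0}^m\binom mj=\frac{m^2}{2}-\frac m2\ln m+O(m). \tag{4}$$

Let $0<\eta\le1$ and suppose that $N=\eta^{m+1}\prod_j\binom mj\ge2$. At least $N$ integer polynomials satisfy $0\le c_j\le\eta\binom mj$, and their values at $p$ lie in $[0,1]$. By the pigeonhole principle there is a nonzero $P\in\mathbb Z[z]$ with
$$\|P\|_m\le\eta,\qquad |P(p)|\le 2/N. \tag{5}$$

## III. Mutual Information with a Set of Inputs

Let $h$ be the binary entropy function in bits. The mutual information is
$$MI(f;\mathbf X_k)=h(\beta)-H(f\mid\mathbf X_k),\qquad H(f\mid \mathbf X_k)=\sum_{\mathbf x}w(\mathbf x)h(\theta_{\mathbf x}).$$
We study the *deficit*
$$R_k(\beta)=h(\beta)-\max_f MI(f;\mathbf X_k)=\min_f H(f\mid\mathbf X_k),$$
where $f$ ranges over the BFs with output probability $\beta$.

Put $A_f=\{\mathbf x:\theta_{\mathbf x}>1/2\}$. From $h(\theta)\ge2\min(\theta,1-\theta)$ we get
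$$H(f\mid\mathbf X_k)\ge2\,|\beta-w(A_f)|. \tag{6}$$
Conversely, take an ordinary BF whose output probability is nearest to $\beta$. Changing its value on an event of probability $D_k(\beta)\le 1/2$ makes the output probability equal to $\beta$. By concavity of $h$, the conditional entropy is then at most $h(D_k(\beta))$. Hence
$$2D_k(\beta)\le R_k(\beta)\le h(D_k(\beta)). \tag{7}$$
Since $h(t)\le t\log_2(e/t)$, the rates below also hold for $D_k$, which involves no unobserved inputs.

Our lower bounds come from counting. Let $n_{k,c}$ be the number of values that $w(A_f)$ takes on $c$-canalizing functions, so that $n_{k,0}=|\mathcal B_k|$. The points within $k^{-3}/n_{k,c}$ of these values have measure at most $2k^{-3}$. We sum over $0\le c\le k$ and apply the Borel–Cantelli lemma and (6). For almost every $\beta$, all large $k$ and all $c\le k$, this gives
$$H(f\mid\mathbf X_k)\ge\frac{2}{k^3\,n_{k,c}} \tag{8}$$
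for every $c$-canalizing $f$ with output probability $\beta$. The main work is to show that the case $c=0$ of this bound is nearly attained.

### A. Identically Distributed Inputs

In this subsection all $p_i$ equal $p$. If $p$ is algebraic, let $F(z)=a\prod_{\nu=1}^d(z-\alpha_\nu)$ be its primitive minimal polynomial in $\mathbb Z[z]$, with $a>0$ and $\alpha_1=p$. Define
$$\omega_\nu=|\alpha_\nu|+|1-\alpha_\nu|,\qquad M=M(p)=a\prod_{\nu=1}^d\omega_\nu .$$
Note that $\omega_1=1$. For rational $p$, the number $M(p)$ is its denominator.

**Proposition 1.** *Let $p\in(0,1)$ be algebraic of degree $d$. Then $M\ge2^d$. For every $\beta\in(0,1)$ and large $k$,*
$$R_k(\beta)\le C\,k^{2d-1}M^{-k},$$
*where $C$ depends only on $p$. For almost every $\beta$ and large $k$,*
$$R_k(\beta)\ge k^{-3}M^{-k}.$$

*Proof.* We have $\omega_\nu\ge2|\alpha_\nu(1-\alpha_\nu)|^{1/2}$. Therefore $M\ge2^d|F(0)F(1)|^{1/2}\ge2^d$.

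Let $P\in\mathbb Z[z]$ have degree at most $m$, with $P(p)\ne0$. Then $a^m\prod_\nu P(\alpha_\nu)$ is a nonzero integer, because it is an integer multiple of the resultant of $F$ and $P$. Applying (2) for $\nu\ge2$ yields
$$|P(p)|\ge\|P\|_m^{1-d}M^{-m}. \tag{9}$$
By (3), distinct points of $\mathcal B_k$ are therefore at least $M^{-k}$ apart. So $|\mathcal B_k|\le2M^k$, and (8) gives the lower bound.

For large $m$, Lemma 2 provides $P_m\in\mathbb Z[z]$ with
$$\|P_m\|_{m+4}\le Cm^{-2},\qquad 0<v_m:=|P_m(p)|\le Cm^{2d-2}M^{-m}.$$
By (9), also $v_m\ge C^{-1}m^{2d-2}M^{-m}$. Hence the ratios $v_{m-1}/v_m$ are bounded, and $\sum_m (v_{m-1}/v_m)\|P_m\|_{m+4}$ converges. Lemma 1 gives $D_k(\beta)\le v_{k-4}$ for large $k$, and (7) completes the proof. ∎

Transcendental coins behave differently.

**Proposition 2.**

*(a) If $p$ is transcendental, then $R_k(\beta)^{1/k}\to0$ for every $\beta\in(0,1)$.*

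*(b) For almost every $p$ there is a constant $C$ such that, for every $\beta\in(0,1)$ and large $k$,*
$$R_k(\beta)\le\exp\big(-\tfrac12k^2+Ck\ln k\big).$$

*(c) For every $p$, almost every $\beta$ and large $k$,*
$$R_k(\beta)\ge\exp\big(-\tfrac12k^2+\tfrac12k\ln k-O(k)\big).$$

*Proof.* (a) Fix a large $m$. By (4) and (5) there is a nonzero $P\in\mathbb Z[z]$ with $\|P\|_m\le1/2$ and $|P(p)|\le e^{-m^2/3}$. Since $p$ is transcendental, $P(p)\neq0$. The powers of $P$ satisfy $\|P^i\|_{im}\le2^{-i}$, and the ratio of their consecutive values at $p$ is constant. Lemma 1 gives
$$D_k(\beta)\le\exp\big(-\tfrac{m^2}{3}\lfloor k/m\rfloor\big)$$
for large $k$. By (7), $\limsup R_k(\beta)^{1/k}\le e^{-m/3}$. Now let $m\to\infty$.

(b) Take the polynomials $P_s$ of Lemma 4 and put $v_s=|P_s(p)|$. Then
$$\frac{v_{s-1}}{v_s}\|P_s\|_{m_s}\le e\,s^{2b}\cdot s^{-2b-2},$$
which is summable. The largest $s$ with $m_s\le k$ is $k^2/2-O(k\ln k)$. For this $s$, Lemma 1 gives $D_k(\beta)\le s^be^{-s}$. The claim follows from (7).

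(c) By (3), $|\mathcal B_k|\le2^{k+1}\prod_j\binom kj$. Apply (4) and (8). ∎

### B. Product Distributed Inputs

There are $2^{2^k}$ ordinary BFs of $k$ inputs. For a typical product distribution, the resulting counting bound has the correct exponent.

**Proposition 3.** *For almost every sequence $(p_1,p_2,\dots)$ and almost every $\beta$,*
$$\log_2R_k(\beta)=-(1+o(1))\,2^k.$$

*Proof.* The lower bound is (8) with $n_{k,0}\le2^{2^k}$. For the upper bound we regard the $p_i$ as independent uniform random variables and fix $0<\varepsilon<1/8$. We use the few heavy atoms of $w$ to get near $\beta$, and the many light atoms to refine the approximation.

*Light atoms.* Almost surely
$$\sum_{\mathbf y\in\Omega^j}\sqrt{2^{-j}w(\mathbf y)}=\prod_{i\le j}\frac{\sqrt{p_i}+\sqrt{1-p_i}}{\sqrt2}\longrightarrow0 .$$
Let $j$ be the first index at which this quantity is at most $\varepsilon$. We condition on $j$ and $p_1,\dots,p_j$. The later $p_i$ remain independent and uniform. The set $V=\{\mathbf y\in\Omega^j:w(\mathbf y)\le2^{-j}\}$ satisfies
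$$w(V)\le\varepsilon,\qquad |V|\ge(1-\varepsilon)2^j.$$
A nonzero polynomial vanishes only on a null set, so almost surely distinct subsets of $\Omega^j$ have distinct probabilities. Let $g>0$ be the least difference between these probabilities.

Let $A$ be a uniformly random subset of $V\times\Omega^n$. Put
$$Z=w(A)\in[0,\varepsilon],\qquad \eta=2^{-|V|2^n},\qquad s=1-2^{-j-n}.$$

*Collisions.* Let $\ell$ be affine on $[0,1]$, and let $v\in\{0,1\}$ satisfy $\ell(v)\ne0$. The set where $|\ell|\le r|\ell(v)|$ has length at most $4r$. Indeed, if $r<1/4$ and the set is nonempty, then the slope has modulus at least $(1-r)|\ell(v)|$. It follows that
$$\int_0^1|\ell(t)|^{-s}\,dt\le\frac4{1-s}\,|\ell(v)|^{-s}. \tag{10}$$
For $A\ne A'$, the difference $w(A)-w(A')$ is affine in each of $p_{j+1},\dots,p_{j+n}$. At a vertex of $[0,1]^n$ where the sections of $A$ and $A'$ differ, its modulus is at least $g$. Applying (10) to one variable after another, we see that
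$$\mathcal E_n=\eta^2\sum_{A\ne A'}|w(A)-w(A')|^{-s}$$
has expectation at most $2^{(n+j+2)n}/g$. By Markov's inequality and Borel–Cantelli, almost surely
$$\mathcal E_n\le2^{2n^2} \tag{11}$$
for all large $n$.

Fix parameters that satisfy (11), and let $Z'$ be an independent copy of $Z$. Since $\eta^{s-1}\le2$, for all $r>0$ we have
$$\Pr[|Z-Z'|\le r]\le\eta+\mathcal E_n(r+\eta)^s\le3\cdot2^{2n^2}(r+\eta). \tag{12}$$

*Heavy atoms.* Let $\mathcal B_n'$ be the set of probabilities of events in $X_{j+1},\dots,X_{j+n}$. Put $\rho=\exp(-1.2^n)$ and $J=[\varepsilon,1-2\varepsilon]$. Apply Lemma 6 to the shifted sequence. Almost surely, for all large $n$,
$$\operatorname{dist}\big(u,(1-w(V))\mathcal B_n'\big)\le\rho\quad\text{for all }u\in J. \tag{13}$$
Let $U$ be uniform on $J$ and independent of $Z$. Let $\pi(U)$ be a nearest point to $U$ in $(1-w(V))\mathcal B'_n$. This number is the probability of an event $(\Omega^j\setminus V)\times B$, which is disjoint from $A$. Hence $Y=\pi(U)+Z$ takes its values in $\mathcal B_{j+n}$.

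*The last input.* Assume (11) and (13), which depend only on $p_{j+1},\dots,p_{j+n}$. By independence, the characteristic function of $Y$ is bounded in modulus by that of $Z$. By (12) and inequality (15) of the Appendix, Lemma 5 applies with $K=C2^{2n^2}$. We take $\kappa=\varepsilon$ and $\delta=\eta^2/\rho$. For large $n$ we have $\delta\le\rho\le\varepsilon$.

By (1), the pairs $(p_{j+n+1},\beta)$ with $\beta\in[4\varepsilon,1-4\varepsilon]$ and $D_{j+n+1}(\beta)>\delta$ then have area at most $C\varepsilon^{-2}2^{4n^2}\rho$. This is summable in $n$. Put $k=j+n+1$. By Borel–Cantelli and Fubini's theorem, almost surely, almost every $\beta\in[4\varepsilon,1-4\varepsilon]$ satisfies
$$D_k(\beta)\le\eta^2/\rho\le2^{-(1-\varepsilon)2^k}\exp(1.2^k)$$
for large $k$. Let $\varepsilon\to0$ along a sequence and apply (7). ∎

### C. Consequences for Canalizing Functions

Let $R_k^{\rm nc}(\beta)$ be the minimum of $H(f\mid\mathbf X_k)$ over nested canalizing functions with output probability $\beta$.

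**Proposition 4.** *In (a)–(c), let all $p_i$ equal $p$. For each input distribution named, the statement holds for almost every $\beta$.*

*(a) If $p\in\{1/3,1/2,2/3\}$, then $R^{\rm nc}_k(\beta)/R_k(\beta)=O(k^4)$.*

*(b) For every other $p$,*
$$\liminf_{k\to\infty}\big(R^{\rm nc}_k(\beta)/R_k(\beta)\big)^{1/k}\ge\frac{4}{2+\sqrt2}>1.$$

*(c) For every algebraic $p\notin\{1/3,1/2,2/3\}$, and also for almost every $p$, a maximizer of $MI(f;\mathbf X_k)$ can be $c$-canalizing only for $c=O(\ln k)$.*

*(d) For almost every sequence $(p_i)$ and large $k$, no maximizer is canalizing in any of $X_1,\dots,X_k$.*

*Proof.* Let all $p_i$ equal $p$, and put $q=1-p$. Placing one canalizing variable in front of a function changes its output probability $t$ by one of the four maps
$$t\mapsto pt,\qquad t\mapsto qt,\qquad t\mapsto1-p(1-t),\qquad t\mapsto1-q(1-t).$$

(a) Here $M\in\{2,3\}$. For each integer $0\le n<M^k$, some composition $T$ of $k$ of these maps has $T(0)=n/M^k$. This is the construction of [7], which we recall. For $M=2$ it is the binary expansion. For $M=3$ we use induction. The outermost map sends a numerator $0\le n'<3^{k-1}$ to one of
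$$n',\qquad n'+2\cdot3^{k-1},\qquad 2n',\qquad 2n'+3^{k-1}.$$
The first two cover the outer thirds of the range. The last two cover the even and the odd numbers of the middle third.

Take $n=\lfloor\beta M^k\rfloor$. The slope $\sigma$ of $T$ is at least $M^{-k}$, so $\beta=T(\theta)$ for some $\theta\in[0,1]$. The corresponding nested canalizing function has conditional entropy
$$\sigma h(\theta)\le h(\sigma\theta)\le h(M^{-k})=O(kM^{-k}).$$
Now compare with the lower bound of Proposition 1.

(b) The two maps that fix $0$ commute, and so do the two that fix $1$. Split a composition of $c$ maps into maximal runs with the same fixed point. A run of length $l$ gives at most $l+1$ different maps. Hence there are at most $2u_c$ different compositions, where
$$u_0=1,\qquad u_c=\sum_{l=1}^c(l+1)u_{c-l}.$$
For $\lambda=2+\sqrt2$ we have $\sum_{l\ge1}(l+1)\lambda^{-l}=1$, so $u_c\le\lambda^c$ by induction.

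If $f$ is $c$-canalizing, then so is the ordinary BF that equals $+1$ exactly on $A_f$. Thus $n_{k,c}\le2\lambda^c|\mathcal B_{k-c}|$, where $\mathcal B_0=\{0,1\}$. Inequality (8) becomes
$$H(f\mid\mathbf X_k)\ge k^{-3}\lambda^{-c}\,|\mathcal B_{k-c}|^{-1}. \tag{14}$$
In particular $R_k^{\rm nc}(\beta)\ge k^{-3}\lambda^{-k}/2$.

Every algebraic $p$ other than $1/3,1/2,2/3$ has $M(p)\ge4$, because either its denominator is at least $4$ or $d\ge2$. Propositions 1 and 2(a) therefore give $\limsup R_k(\beta)^{1/k}\le1/4$ for all $p$ under consideration.

(c) Apply (14) to a maximizer. In the algebraic case, $|\mathcal B_{k-c}|\le2M^{k-c}$ and Proposition 1 give $(M/\lambda)^c\le Ck^{2d+2}$, where $M>\lambda$. For almost every $p$, we combine
$$\ln|\mathcal B_{k-c}|\le\tfrac12(k-c)^2+O(k)\le\tfrac12k^2-\tfrac12ck+O(k)$$
with Proposition 2(b) and obtain $ck=O(k\ln k)$.

(d) At most $4k\,2^{2^{k-1}}$ ordinary BFs are canalizing. By (8), every function that is canalizing in an observed input has
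$$H(f\mid\mathbf X_k)\ge2^{-(1/2+o(1))2^k}.$$
By Proposition 3 this exceeds $R_k(\beta)$ for large $k$. ∎

## IV. Discussion and Conclusion

The table lists some rates for almost every $\beta$. The first four rows hold up to polynomial factors.

| Input distribution | Deficit $R_k(\beta)$ | Exponent attained by nested canalizing functions |
|---|---|---|
| $p=1/2$ | $2^{-k}$ | yes |
| $p=1/3$ | $3^{-k}$ | yes |
| $p=0.3$ (the example of [3]) | $10^{-k}$ | no |
| $p=(\sqrt5-1)/2$ | $(2+\sqrt5)^{-k}$ | no |
| almost every $p$ | $e^{-k^2/2+\Theta(k\ln k)}$ | no |
| almost every $(p_i)$ | $2^{-(1+o(1))2^k}$ | no |

The entropy of the inputs plays no role in these rates. The fair coin has the largest entropy, yet among identically distributed inputs it is the unique slowest case. What matters is how many different probabilities the events can have.

There is no conflict with [4], [5]. Since $h$ is strictly concave, a maximizer is a vertex of the polytope of admissible $(\theta_{\mathbf x})$. Its output is therefore fixed by all but at most one of the $2^k$ assignments, so joint canalization holds. Proposition 4 shows that canalization variable by variable usually fails.

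Such a failure is already visible for $k=2$, $p=1/3$ and $\beta=1/2$. Let $f=+1$ if $x_1\ne x_2$, let $f=-1$ on $(-1,-1)$, and let $f$ be a fair bit on $(+1,+1)$. Then $H(f\mid\mathbf X_2)=1/9$. Inspection of the vertices shows that a function canalizing in $x_1$ or $x_2$ leaves at least $\frac29h(\frac14)\approx0.18$ bits. Thus Proposition 4(a) cannot be strengthened to exact optimality for every $k$ and $\beta$.

The lower bounds need an exceptional set of $\beta$, since $R_k$ vanishes on $\mathcal B_k$. We have not determined whether a particular value, such as $\beta=1/2$, has the typical rate for almost every input distribution. A second open problem is whether the upper bound of Proposition 3 holds for every $\beta\in(0,1)$, as the upper bounds for identically distributed inputs do.

## Appendix

**Lemma 1.** *Let all $p_i$ equal $p$. For all large $i$, let $P_i\in\mathbb Z[z]$ have degree at most $m_i$, where $m_i$ is nondecreasing and unbounded. Suppose that $v_i=|P_i(p)|>0$ and*
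$$\sum_i\frac{v_{i-1}}{v_i}\|P_i\|_{m_i}<\infty .$$
*Then, for every $\beta\in(0,1)$ and large $k$, we have $D_k(\beta)\le v_{i(k)}$, where $i(k)=\max\{i:m_i\le k\}$.*

*Proof.* After changing signs we may assume $P_i(p)=v_i$. Let $\gamma=\min(\beta,1-\beta)$, and choose $i_0$ so that the sum over $i>i_0$ is at most $\gamma$. Put
$$Q(z)=\sum_j\Big\lfloor\beta\tbinom kj\Big\rfloor z^j(1-z)^{k-j},\qquad r_{i_0}=\beta-Q(p).$$
For large $k$,
$$0\le r_{i_0}\le(k+1)\max(p,1-p)^k\le v_{i_0}.$$
For $i_0<i\le i(k)$, define successively $n_i=\lfloor r_{i-1}/v_i\rfloor$ and $r_i=r_{i-1}-n_iv_i$. Then $0\le r_i<v_i$ and $0\le n_i\le v_{i-1}/v_i$.

The integer polynomial $P=\sum_i n_iP_i$ therefore has $\|P\|_k\le\gamma$. If $c_j$ are its coefficients in degree $k$, then those of $Q+P$ are $\lfloor\beta\binom kj+c_j\rfloor$. These lie in $[0,\binom kj]$. By (3), $(Q+P)(p)=\beta-r_{i(k)}$ belongs to $\mathcal B_k$. ∎

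**Lemma 2.** *Let $p\in(0,1)$ be algebraic of degree $d$. For large $m$ there is $P_m\in\mathbb Z[z]$ of degree at most $m+4$ with*
$$\|P_m\|_{m+4}\le Cm^{-2},\qquad0<|P_m(p)|\le Cm^{2d-2}M^{-m},$$
*where $C$ depends only on $p$.*

*Proof.* The vectors $(P(\alpha_1),\dots,P(\alpha_d))$ with $P\in\mathbb R[z]$ form a real space of dimension $d$. For $m\ge d-1$, the integer polynomials of degree at most $m$ give a lattice $\Lambda_m$ in this space.

For $m\ge d$, the quotient $\Lambda_m/\Lambda_{m-1}$ is generated by the image of $z^m$. Its order is $a$. Indeed, by Gauss's lemma, $F$ divides an integer polynomial with leading term $cz^m$ exactly when $a\mid c$. So the covolume of $\Lambda_m$ is a constant times $a^{-m}$.

By Minkowski's convex body theorem there is a nonzero $\zeta\in\Lambda_m$ with
$$|\zeta_1|\le Cm^{2d-2}M^{-m},\qquad|\zeta_\nu|\le m^{-2}\omega_\nu^m\quad(\nu\ge2).$$
Since $M\ge2$, the second bound also holds for $\nu=1$ when $m$ is large. Let $Q_0\in\mathbb Z[z]$ have degree at most $m$ and represent $\zeta$. Then $\zeta_1=Q_0(p)\ne0$, for otherwise all conjugates would vanish too.

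We next represent $\zeta$ by a real polynomial of small norm. Let $E_\nu$ be the Lagrange polynomials of the nodes $\alpha_1,\dots,\alpha_d$, and put
$$S_\nu(z)=\frac{|\alpha_\nu|}{\alpha_\nu}z+\frac{|1-\alpha_\nu|}{1-\alpha_\nu}(1-z).$$
Then $\|S_\nu\|_1=1$ and $S_\nu(\alpha_\nu)=\omega_\nu$. The polynomial
$$Q=\sum_\nu\zeta_\nu E_\nu\cdot(S_\nu/\omega_\nu)^{m-d+1}$$
is real, because conjugate terms pair up. It satisfies $Q(\alpha_\nu)=\zeta_\nu$, and $\|Q\|_m\le Cm^{-2}$ by (2).

Write $Q-Q_0=FG$, with $G$ real of degree at most $m-d$. Round the coefficients of $G$ in the basis $z^j(1-z)^{m-d-j}$ to integers, and call the result $G_0$. Then
$$Q_1=Q_0+FG_0=Q+F\cdot(G_0-G)$$
is an integer polynomial with $Q_1(p)=\zeta_1$. The coefficients of $F\cdot(G_0-G)$ in the basis $z^j(1-z)^{m-j}$ are bounded by $C$.

Set $P_m=z^2(1-z)^2Q_1$. The rounding error now occupies only the indices $2\le j\le m+2$, where $\binom{m+4}j\ge m^2/2$. Together with (2), this gives $\|P_m\|_{m+4}\le Cm^{-2}$. Finally, $P_m(p)=p^2(1-p)^2\zeta_1$. ∎

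For a nonzero integer polynomial $P=c\prod_{j=1}^n(z-\alpha_j)$, let $\mathcal M(P)=|c|\prod_j\max(1,|\alpha_j|)\ge1$ be its Mahler measure. Put $\tau(P)=n+\ln\mathcal M(P)$, so that $\tau(PQ)=\tau(P)+\tau(Q)$. For an integer $L\ge2$, let $\mathcal G_L$ be the set of $p\in(0,1)$ such that
$$|p-\alpha|\ge\exp(-L^2\tau(Q)^2)$$
for every root $\alpha$ of every nonconstant $Q\in\mathbb Z[z]$.

**Lemma 3.** *Almost every $p$ lies in some $\mathcal G_L$. If $p\in\mathcal G_L$ and $u>0$, then a nonzero $P\in\mathbb Z[z]$ has at most $L\tau(P)/\sqrt u$ complex roots within distance $e^{-u}$ of $p$, counted with multiplicity.*

*Proof.* The ordinary coefficients of $Q$ are bounded by $2^{\deg Q}\mathcal M(Q)\le e^{\tau(Q)}$. Group the polynomials by $t=\lfloor\tau(Q)\rfloor\ge1$. The complement of $\mathcal G_L$ then has measure at most
$$\sum_{t\ge1}2t\,(2e^{t+1}+1)^{t+1}e^{-L^2t^2},$$
which tends to $0$ as $L\to\infty$.

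Since $\tau$ is additive and nonnegative, it suffices to prove the second claim for an irreducible $P$ of degree $n\ge1$. Suppose that $r$ of its roots lie within $e^{-u}$ of $p$. If $r=1$, then $u\le L^2\tau(P)^2$ by the definition of $\mathcal G_L$, which is the claim.

If $r\ge2$, we bound the discriminant, which is a nonzero integer. We use $|\alpha_i-\alpha_j|\le2e^{-u}$ for two roots near $p$, and $|\alpha_i-\alpha_j|\le2\max(1,|\alpha_i|)\max(1,|\alpha_j|)$ otherwise. This gives
$$1\le2^{n(n-1)}\mathcal M(P)^{2n-2}e^{-ur(r-1)}.$$
Hence $ur^2/2\le n^2+2n\ln\mathcal M(P)\le\tau(P)^2$, and the claim follows since $L\ge2$. ∎

The pigeonhole principle gives polynomials with small values, but these values might be too small for Lemma 1. The next lemma shows that for almost every $p$ their size can be prescribed.

**Lemma 4.** *For almost every $p$ there is $b>0$ with the following property. For every large integer $s$ there is $P_s\in\mathbb Z[z]$ of degree at most $m_s=\lceil\sqrt{2s}+(4b+6)\ln s\rceil$ with*
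$$\|P_s\|_{m_s}\le s^{-2b-2},\qquad s^{-b}e^{-s}\le|P_s(p)|\le s^be^{-s}.$$

*Proof.* Fix $L$, and put $\ell=64L^2$ and $b=3\ell+1$. Let $\mathcal N_s$ be the set of $p\in\mathcal G_L$ for which no such $P_s$ exists. We show that $\mathcal N_s$ has measure at most $6\ell s^{-2}$ when $s$ is large in terms of $L$. The lemma then follows from Borel–Cantelli and Lemma 3.

Write $m=m_s$ and let $p\in\mathcal N_s$. We apply (5) with $\eta=s^{-2b-2}$. By (4),
$$\ln N\ge\frac{m^2}2-(2b+3)m\ln s\ge\frac m2\sqrt{2s}\ge s+1 .$$
So there is a nonzero integer polynomial $P=c\prod_j(z-\alpha_j)$ with $\|P\|_m\le s^{-2b-2}$ and $|P(p)|<e^{-s}$. By (2), $\mathcal M(P)\le\max_{|z|=1}|P(z)|\le3^m$. Thus $\tau(P)\le4\sqrt s$.

The continuous function
$$\Phi(r)=|c|\prod_j\max(r,|p-\alpha_j|)$$
satisfies $\Phi(0)<e^{-s}$ and $\Phi(1)\ge1$. Choose $r=e^{-u_0}\in(0,1)$ with $\Phi(r)=e^{-s}$. Let $n(u)$ count the roots within $e^{-u}$ of $p$. By Lemma 3,
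$$s=-\ln\Phi(r)\le\int_0^{u_0}n(u)\,du\le8L\sqrt{su_0},$$
so $u_0\ge s/\ell$.

Call a root *near* if $|p-\alpha_j|\le2mr$. For large $s$ we have $2mr\le e^{-u_0/4}$. By Lemma 3 the number of near roots is at most $8L\sqrt{s/u_0}\le\ell$.

Let $I_p=(p-r,p+r)$, and let $x\in I_p$ have distance at least $rs^{-2}$ from every near root. Consider the ratios
$$\frac{|x-\alpha_j|}{\max(r,|p-\alpha_j|)},$$
whose product is $e^s|P(x)|$. For a near root the ratio lies in $[s^{-3},2]$, since $2m\le s$. For any other root it lies in $[1-\frac1{2m},1+\frac1{2m}]$, so these roots together contribute a factor in $[\frac12,2]$. Hence
$$s^{-b}\le\tfrac12s^{-3\ell}\le e^s|P(x)|\le2^{\ell+1}\le s^b,$$
and $x\notin\mathcal N_s$.

We have shown that every $p\in\mathcal N_s$ lies in an open interval $I_p\subset(-1,2)$ of which $\mathcal N_s$ occupies a fraction of at most $\ell s^{-2}$. A compact subset of $\mathcal N_s$ is covered by finitely many of these intervals. A minimal subcover contains no point more than twice, so its total length is at most $6$. The compact subset thus has measure at most $6\ell s^{-2}$. By inner regularity the same holds for the Borel set $\mathcal N_s$. ∎

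For a real random variable $Y$, let $\varphi_Y(t)=\mathbb E\,e^{itY}$, and let $Y'$ be an independent copy. The function $y\mapsto\Pr[|Y-y|\le r]/(2r)$ has Fourier transform $\varphi_Y(t)\sin(rt)/(rt)$. Its squared $L^2$ norm is at most $\Pr[|Y-Y'|\le2r]/(2r)$. Plancherel's theorem with $r=1/(2T)$ therefore gives
$$\int_0^T|\varphi_Y(t)|^2dt\le CT\,\Pr[|Y-Y'|\le1/T]. \tag{15}$$
Here and in the remaining two lemmas, $C$ is absolute.

**Lemma 5.** *Let $U$ be uniform on $[y_0,y_1]\subseteq[0,1]$, and let $Z\in[0,\varepsilon]$ be independent of $U$. Let $Y$ take values in a finite set $\mathcal B$, with $|Y-U-Z|\le\rho$. Suppose that*
$$\int_0^T|\varphi_Y(t)|^2dt\le K(1+\eta T)\quad\text{for all }T>0.$$
*Let $0<\delta\le\rho$ and $\kappa>0$. Then the pairs*
$$(p,\beta)\in(0,1)\times[y_0+\varepsilon+\rho+\kappa,\ y_1-\rho-\kappa]$$
*with $\operatorname{dist}(\beta,p\mathcal B+(1-p)\mathcal B)>\delta$ have area at most $CK^2\kappa^{-2}(\rho+\eta^2/\delta)$.*

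*Proof.* Put $q=1-p$, let $(U',Z',Y')$ be an independent copy of $(U,Z,Y)$, and define
$$g_{p,r}(\beta)=\frac1{2r}\Pr[|pY+qY'-\beta|\le r].$$
The substitution $(u,u')=(y+qs,y-ps)$ has Jacobian of modulus $1$. It shows that $pU+qU'$ has density at least $2\kappa$ on $[y_0+\kappa,y_1-\kappa]$. Conditioning on $Z$ and $Z'$, we get $g_{p,2\rho}(\beta)\ge\kappa$ for $\beta$ in the stated range. At the pairs in question, $g_{p,\delta}(\beta)=0$. Their area is thus at most
$$\kappa^{-2}\int_0^1\|g_{p,\delta}-g_{p,2\rho}\|_2^2\,dp .$$
By Plancherel's theorem, the integral is at most
$$C\int_0^1\!\!\int_0^\infty|\varphi_Y(pt)\varphi_Y(qt)|^2\min\{\rho^2t^2,1,(\delta t)^{-2}\}\,dt\,dp .$$
The map $(p,t)\mapsto(pt,qt)$ has Jacobian of modulus $t$. Hence
$$\int_0^1\!\!\int_T^{2T}|\varphi_Y(pt)\varphi_Y(qt)|^2dt\,dp\le\frac1T\Big(\int_0^{2T}|\varphi_Y|^2\Big)^2\le CK^2\Big(\frac1T+\eta^2T\Big).$$
It remains to sum over $T=2^i$, $i\in\mathbb Z$, using
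$$\sum_T\frac{\min\{\rho^2T^2,1\}}T\le C\rho,\qquad\sum_TT\min\{1,(\delta T)^{-2}\}\le\frac C\delta .\qquad∎$$

**Lemma 6.** *For almost every sequence $(p_i)$, every $\varepsilon>0$ and all large $n$, we have $D_n(\beta)\le\exp(-1.2^n)$ simultaneously for all $\beta\in[\varepsilon,1-\varepsilon]$.*

*Proof.* Regard the $p_i$ as independent and uniform. For an interval $J$, let $J^{(t)}$ be $J$ shortened by $t$ at both ends. Condition on $p_1,\dots,p_n$, and suppose that $D_n\le\rho<1$ on an interval $J\subseteq[0,1]$ of length at least $1/2$. Put $\kappa=\rho^{1/10}$. We claim that, except with probability $C\rho^{1/20}$,
$$D_{n+2}\le\rho^{3/2}\quad\text{on }J^{(3\kappa)}. \tag{16}$$

Let $U$ be uniform on $J$, and let $Y$ be a nearest point of $\mathcal B_n$. Then $\Pr[|Y-Y'|\le r]\le4(r+2\rho)$. By (15), Lemma 5 applies with $Z=0$, $K=C$, $\eta=\rho$ and $\delta=\rho^{3/2}$. It gives the area bound $C\rho^{3/10}$. By (1) and Markov's inequality, the set
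$$E=\{\beta\in J^{(2\kappa)}:D_{n+1}(\beta)>\delta\}$$
has length at most $\rho^{1/4}$, except with probability $C\rho^{1/20}$.

Put $p=p_{n+2}$ and $q=1-p$. Except with probability at most $4\kappa$, we have $pq\ge\kappa$. Assume both good events, and let $\beta\in J^{(3\kappa)}$. The values $s\in[-\kappa,\kappa]$ for which $\beta+qs$ or $\beta-ps$ lies in $E$ have measure at most
$$\rho^{1/4}\Big(\frac1q+\frac1p\Big)\le\rho^{3/20}<2\kappa .$$
For some $s$, both points are therefore within $\delta$ of $\mathcal B_{n+1}$. Since $\beta=p(\beta+qs)+q(\beta-ps)$, identity (1) proves (16).

Now fix $\varepsilon<1/4$ and put $\rho_t=\rho_0^{(3/2)^t}$, where $\rho_0$ is so small that $3\sum_t\rho_t^{1/10}\le\varepsilon$. Let $n_0$ be the first index with $\prod_{i\le n_0}\max(p_i,1-p_i)\le\rho_0$. This is an almost surely finite stopping time, and $D_{n_0}\le\rho_0$ on $[0,1]$. Iterating (16), we find that with probability at least $1-C\sum_t\rho_t^{1/20}$,
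$$D_{n_0+2t}\le\rho_t\quad\text{on }[\varepsilon,1-\varepsilon]\text{ for all }t\ge0 .$$
Since $D_n$ is nonincreasing and $1.2^2<3/2$, this event implies the assertion for the given $\varepsilon$. Its probability tends to $1$ as $\rho_0\to0$. Taking $\varepsilon\to0$ along a sequence completes the proof. ∎
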